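# A convex rank-based surrogate for robust classification with a reject option

Claude

*Autonomous unpublished manuscript*

## Abstract

A classifier with a reject option may decline to label an input, at a fixed cost. Under adversarial perturbations, calibration theory excludes the usual tractable margin losses for linear and generalized linear models. We construct a convex surrogate of a different kind, the *defect* $\Delta$. It integrates, over all thresholds of a score, the distance from the robust error rates to the best attainable trade-off curve. For every distribution on the unit ball, a polynomial-time algorithm finds a linear reject rule whose risk at budget $\gamma-\sigma$ exceeds the optimum at budget $\gamma$ by at most $\min\Delta/\sigma+\epsilon$. No efficient statistical query algorithm can make the dependence on $\min\Delta/\sigma$ sublinear. When one linear score gives the adversarial Bayes rule at every rejection cost, the algorithm attains the optimal risk if the optimal thresholds do not jump, and a constant multiple of it for each fixed cost if they do. With jumps, attaining the optimum is exponentially hard for statistical query algorithms.

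## 1 Introduction and Motivation

Where a wrong decision is expensive, a classifier should resist small malicious changes to its input, and it should abstain when the label is in doubt [7]. The loss combining these requirements is discontinuous, so one looks for a surrogate that is both tractable and consistent. For linear hypothesis sets, the answers have been largely negative. Without rejection, it was shown in [2] that no convex margin loss is calibrated, and in [1] that no continuous margin loss is consistent. With rejection, [19] excluded differentiable convex losses and losses with quasi-concave conditional risk. More recently, [4] characterized calibration for generalized linear classifiers. That work found that the minimizer of the conditional risk must jump when rejection ceases to be optimal, excluded continuous quasi-concave even losses, and left consistency open.

On the algorithmic side, agnostic robust learning of halfspaces is possible if one gives up an amount $\sigma$ of the budget, but the running time is exponential in $1/\sigma^2$ [9]. Efficient methods are known for particular models, such as Gaussian classes [8] and separable data with random label flips [17]. Without an adversary, the Isotron learns Lipschitz monotone single-index models under any bounded marginal [14, 12].

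This work gives a polynomial-time guarantee for the adversarial reject option risk that holds for every distribution, together with a lower bound of matching order. The excess risk vanishes on a family of noisy distributions with arbitrary marginals and links. To our knowledge, no efficient robust learner was known for this family, even without rejection. Our surrogate escapes the negative results above because it weights examples by rank, with weights adapted to the distribution.

Several ingredients are classical. Rank-weighted convex objectives go back to [13], and their convexity is that of a Lovász extension [16, 20]. The convex hull of error rates comes from ROC analysis [18, 11]. Our iteration modifies the Isotron and, as in [12], is analyzed through regret. The lower bound uses the hidden-direction method of [10].

## 2 Problem setup and main results

### 2.1 Problem setup

Let $\mathcal X=B_2(0,1)\subset\mathbb R^d$ and $\mathcal Y=\{-1,1\}$, and let $P$ be a distribution on $\mathcal X\times\mathcal Y$. Write $\pi=P(y=1)$ and $\bar y=(1+y)/2$. Perturbations are measured in a norm $\|\cdot\|$ whose dual unit ball $W=\{w:\|w\|_*\le1\}$ lies in $B_2(0,1)$. This holds for $\ell_p$ with $2\le p\le\infty$, and for any norm after rescaling. Perturbed inputs may leave $\mathcal X$, as in the closed form of the loss used in [4].

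A classifier is a Borel map $f:\mathbb R^d\to\{-1,\perp,1\}$. For a rejection cost $c\in(0,\frac12]$, the loss $\ell_c$ is $0$ for the correct label, $c$ for $\perp$, and $1$ for the wrong label. The risk at budget $\kappa$ is
$$R_c^\kappa(f)=\mathbb E\Big[\sup_{\|x'-x\|\le\kappa}\ell_c(f(x'),y)\Big],$$
where the integrand is universally measurable.

For $w\in W$ and $z_1\le z_2$, the rule $f_{w,z_1,z_2}$ predicts $-1$ if $w\cdot x\le z_1$, predicts $1$ if $w\cdot x>z_2$, and rejects otherwise. Let $\mathcal H$ be the set of these rules. Fix $\gamma\in(0,1]$ and put
$$R_c^\star=\inf_{f\in\mathcal H}R_c^\gamma(f).$$
The class $\mathcal H_g$ of [4] uses scores $g(w\cdot x)+b$, with $g$ continuous and non-decreasing, and a rejection band $[-\rho,\rho]$. Its classifiers are rules of $\mathcal H$ up to tie-breaking at $z_1$, and their risks are limits of risks in $\mathcal H$. Competing with $R_c^\star$ therefore means competing with $\mathcal H_g$ for every $g$ and $\rho$. The case $c=\frac12$ is robust classification without rejection.

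The *error pair* of a threshold $z$ at budget $\kappa$ is
$$\theta^\kappa(w,z)=\big(P(y=1,\ w\cdot x\le z+\kappa),\ P(y=-1,\ w\cdot x>z-\kappa)\big).$$
Thus $\theta^\gamma(w,z)$ lists the two errors made by thresholding the shifted score $Z_w=w\cdot x-\gamma y$ at $z$. For $t\in[0,1]$, let $L_t(a,b)=(1-t)a+tb$. The worst perturbation changes $w\cdot x$ by $-\kappa y\|w\|_*$, so
$$R_c^\kappa(f_{w,z_1,z_2})\le L_c(\theta^\kappa(w,z_1))+L_{1-c}(\theta^\kappa(w,z_2)),\tag{1}$$
with equality when $\|w\|_*=1$.

**Definition 2.1** (Defect). *A bounded set $K\subset[0,\infty)^2$ is admissible if it contains the trivial pairs $(0,1-\pi)$ and $(\pi,0)$. For such a set, define*
$$h_K(t)=\inf_{\theta\in K}L_t(\theta),\qquad r_K(\theta)=\min_{t\in[0,1]}\{L_t(\theta)-h_K(t)\},\qquad \Delta_K(w)=\int_{\mathbb R}r_K(\theta^\gamma(w,z))\,dz.$$
*Let $K^\star$ be the closure of $\{\theta^\gamma(w,z):w\in W,\ z\in\mathbb R\}$. When $K=K^\star$ we omit the subscript. We call $\Delta(w)\ge0$ the defect of $w$, and put $\Delta^\star=\inf_{w\in W}\Delta(w)$.*

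By the minimax theorem, $r(\theta)$ is the supremum of the amounts by which a mixture of halfspaces can lower both entries of $\theta$. A score has zero defect when almost all of its thresholds are efficient in this sense, however large their errors are.

**Definition 2.2** (Well-specified distribution). *The distribution $P$ is well specified if there is $w^\star$ with $\|w^\star\|_*=1$ such that, for every $c$, the infimum of $R_c^\gamma(f_{w^\star,z_1,z_2})$ over $z_1\le z_2$ equals the infimum of $R_c^\gamma$ over all classifiers. It has no jumps if, in addition, almost every $z$ with $0<P(Z_{w^\star}>z)<1$ is a threshold of an optimal rule $f_{w^\star,z_1,z_2}$ for some $c$.*

### 2.2 Main results

Although the defect is built from 0–1 errors, it is convex.

**Lemma 2.3** (Convexity). *Let $K$ be admissible, and let $\psi_K(q)=\min_{t\in[0,1]}\{t(q-\pi)-h_K(t)\}$. Then*
$$\Delta_K(w)=\max_p\ \mathbb E[(p-\bar y)Z_w].\tag{2}$$
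*The maximum is over all couplings of $(x,y)$ with a variable $p\in[0,1]$ distributed as $\psi_K'(U)$, where $U$ is uniform on $[0,1]$. It is attained when $p$ and $Z_w$ are similarly ordered. Hence $\Delta_K$ is convex, and for such $p$ the vector $\mathbb E[(p-\bar y)x]$ is a subgradient of Euclidean norm at most $1$.*

The defect controls the target risk at all rejection costs at once.

**Theorem 2.4** (Surrogate bound). *For every $P$, $w\in W$, $c\in(0,\frac12]$ and $\sigma\in(0,\gamma]$, there are $z_1\le z_2$ such that*
$$R_c^{\gamma-\sigma}(f_{w,z_1,z_2})\le R_c^\star+\frac{\Delta(w)}{\sigma}.$$

We cannot minimize $\Delta$ directly, since computing $K^\star$ is the original problem. It turns out to be enough to guess two points of $K^\star$ and to let the current iterate supply the others.

**Algorithm.** Given a sample $(x_i,y_i)_{i\le n}$, put $s=\epsilon\sigma/40$ and $T=\lceil s^{-2}\rceil$. Hats denote quantities computed on the sample.

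1. For every set $\Theta$ of at most two points of the grid $(\frac\epsilon4\mathbb Z\cap[0,2])^2$, start at $w_1=0$ and do the following for $k=1,\dots,T$.
   - Form $K_k=\Theta\cup\{\hat\theta^{\gamma+s}(w_k,z):z\in\mathbb R\}$.
   - Sort the values $w_k\cdot x_i-(\gamma+s)y_i$ in decreasing order. If example $i$ has rank $j$, put $p_i=n\big[\hat\psi_{K_k}(\frac jn)-\hat\psi_{K_k}(\frac{j-1}n)\big]$.
   - Let $w_{k+1}$ be the Euclidean projection onto $W$ of $w_k-\frac1{n\sqrt T}\sum_i(p_i-\bar y_i)x_i$.
2. Among all iterates $w$ of all runs and all $z_1\le z_2$, return the rule $\hat f$ that minimizes
$$L_c(\hat\theta^{\gamma+s-\sigma}(w,z_1))+L_{1-c}(\hat\theta^{\gamma+s-\sigma}(w,z_2)).$$

**Theorem 2.5** (Polynomial-time learning). *Let $\epsilon,\delta\in(0,1)$ and $\sigma\in(0,\gamma]$. A sample of size $n=O\big((\epsilon\sigma)^{-4}+(\epsilon\sigma)^{-2}\log(1/\delta)\big)$ ensures, for every $P$ and with probability at least $1-\delta$, that*
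$$R_c^{\gamma-\sigma}(\hat f)\le R_c^\star+\frac{\Delta^\star}{\sigma}+\epsilon.\tag{3}$$
*The algorithm uses $\mathrm{poly}(d,1/\epsilon,1/\sigma,\log(1/\delta))$ arithmetic operations and projections onto $W$.*

Next, we bound the term $\Delta^\star$.

**Proposition 2.6** (Size of the defect).

*(a) For all $w\in W$ and $z_0\in\mathbb R$, we have $\Delta(w)\le\mathbb E\,(\gamma-y(w\cdot x-z_0))_+$.*

*(b) Suppose a random vector $\tilde x$ satisfies $\|\tilde x-x\|\le\gamma$ and $P(y=1\mid\tilde x)=u(w\cdot\tilde x)$, where $w\in W$ and $u:\mathbb R\to[0,1]$ is non-decreasing. Then*
$$\Delta(w)\le\mathbb E\,|w\cdot\tilde x-Z_w|.$$
*In particular, if $x=\tilde x+\gamma yv$ with $\|v\|=w\cdot v=1$, then $\Delta^\star=0$, whatever the link $u$ and the law of $\tilde x$.*

*(c) Suppose $x=\mu_y+S\xi$, where $S$ is invertible, $\|\mu_1-\mu_{-1}\|>2\gamma$, and $\xi$ is independent of $y$ with a rotation-invariant log-concave density. Then $\Delta^\star=0$.*

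*(d) If $P$ is well specified, then $\Delta^\star\le2\gamma R_c^\star/c$ for every $c$. If it also has no jumps, then $\Delta^\star=0$.*

**Corollary 2.7** (Consistency and approximation).

*(i) If $\Delta^\star=0$, then $R_c^{\gamma-\sigma}(\hat f)\le R_c^\star+\epsilon$ with probability at least $1-\delta$. If also every hyperplane has probability zero, then $R_c^\gamma(\hat f)\to R_c^\star$ in probability as $\sigma,\epsilon,\delta\to0$.*

*(ii) If $P$ is well specified, taking $\sigma=\gamma/2$ gives $R_c^{\gamma/2}(\hat f)\le(1+4/c)R_c^\star+\epsilon$ with probability at least $1-\delta$.*

By part (a), the defect never exceeds the hinge loss. Unlike the hinge loss, it can vanish under heavy label noise, which is when rejection is useful. It need not vanish on every easy problem: for separable data with random label flips we obtain only (ii).

Part (d) reflects the jump requirement of [4]. Without an adversary, a threshold can slide through a region where $P(y=1\mid x)=1-c$ and remain optimal. With an adversary, a boundary inside that region costs extra, so the optimal threshold jumps across it as $c$ varies. The skipped thresholds make up the defect. Our last result shows that they are an obstacle to computation as well as to calibration.

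**Definition 2.8** (Statistical query algorithm [15]). *A statistical query (SQ) algorithm with tolerance $\tau$ adaptively chooses functions $q(x,y)\in[-1,1]$, and receives each expectation $\mathbb E_P[q]$ up to an adversarial error of at most $\tau$. It may output any classifier.*

**Theorem 2.9** (Lower bound). *Let $\|\cdot\|=\|\cdot\|_2$. For each $c\in(0,\frac12]$ there is $d_0$ with the following property. Let $m\ge1$ be an integer, $\lambda\in(0,1]$, $\varrho\in(0,\frac12]$ and $d\ge\max(d_0,m^4,1/\varrho)$. There are a budget $\gamma\ge10^{-4}(m+1)^{-4}d^{-1/2}$ and a family of well-specified distributions in dimension $d+1$ such that, with $\sigma=\varrho\gamma$:*

*(i) every member satisfies $\Delta^\star/\sigma\le4\lambda$;*

*(ii) every SQ algorithm making at most $e^{\sqrt d/5}$ queries of tolerance $d^{-m/8}$ returns, on some member and with probability at least $\frac23$, a classifier $f$ with*
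$$R_c^{\gamma-\sigma}(f)\ge R_c^\star+\frac{c\lambda}{2\cdot10^4(m+1)^4}.$$

Fixing $m$ large, then $\lambda$ small, and letting $d\to\infty$ shows that (3) has the right order. No SQ algorithm with polynomially many queries and inverse-polynomial tolerance can replace $\Delta^\star/\sigma$ by $F(\Delta^\star/\sigma)$, for a non-decreasing $F$ with $F(t)=o(t)$ as $t\to0$.

Taking $\lambda=1$, $\varrho=\frac12$ and $m=\lfloor d^{1/4}\rfloor$ shows that reaching inverse-polynomial excess risk on well-specified distributions has SQ complexity $\exp(d^{\Omega(1)})$. Hardness was known when the Bayes classifier is linear at a single cost [6]. Here it holds although one linear score is Bayes optimal at every cost.

## 3 Conclusion and open questions

Robust classification with a reject option admits a convex surrogate and a polynomial-time algorithm that competes with every generalized linear classifier, up to the term $\Delta^\star/\sigma$. Efficient SQ algorithms cannot avoid a term of this order, even when the model is well specified. We have not optimized the sample size. It remains open whether the coefficient of $\Delta^\star/\sigma$ can be made an arbitrarily small constant by raising the degree of the polynomial running time.

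## A Appendix

Section A.1 collects elementary facts. Sections A.2–A.4 treat the surrogate and the algorithm, Sections A.5–A.6 bound the defect and derive the corollary, and Section A.7 proves the lower bound.

### A.1 Preliminary notation

Inequalities between pairs are coordinatewise, and $\mathbf 1=(1,1)$. When $w$ is fixed, we write $\theta^\gamma(w,z)=(a(z),b(z))$. The function $a$ is non-decreasing and $b$ is non-increasing.

Since the weights of $L_t$ are non-negative and sum to one, $r_K$ is non-decreasing and $1$-Lipschitz for the $\ell_1$ norm, and $r_K(\theta+e\mathbf 1)=r_K(\theta)+e$. Moreover,
$$r_K(a,b)\ge\min(a-a^\star,\ b-b^\star)\qquad\text{for all }(a^\star,b^\star)\in K.\tag{4}$$
In particular, $r_K\ge0$ on $K$. Taking $t=0$ or $t=1$ shows that $r_K$ vanishes at the trivial pairs. Since $|Z_w|<3$, the integral defining $\Delta_K$ may be restricted to $[-3,3]$.

Every rule in $\mathcal H$ has the same risk as a rule with $\|w\|_*=1$: rescale $w$, or use thresholds $\pm3$ if $w=0$. The equality case of (1) gives
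$$R_c^\star\ge h(c)+h(1-c).\tag{5}$$

Finally, $L_{1-c}(a,b)-L_c(a,b)=(1-2c)(b-a)$, and $b-a$ is non-increasing in the threshold. Thus, if $z_1>z_2$, exchanging them does not increase the right side of (1). We may therefore ignore the constraint $z_1\le z_2$ when bounding its minimum.

### A.2 Proof of Lemma 2.3

Write $Z=Z_w$ and $\psi=\psi_K$. Since $b(z)-a(z)=P(Z>z)-\pi$ and $L_t(a,b)=a+t(b-a)$,
$$r_K(\theta^\gamma(w,z))=a(z)+\psi(P(Z>z)).$$
The function $\psi$ is concave, with slopes in $[0,1]$. As $r_K$ vanishes at the trivial pairs, $\psi(0)=-\pi$ and $\psi(1)=0$.

Let $Z^\downarrow$ be the non-increasing rearrangement of $Z$ on $[0,1]$. Fubini's theorem gives
$$\int_{-3}^3a(z)\,dz=3\pi-\mathbb E[\bar yZ]$$
and
$$\int_{-3}^3\psi(P(Z>z))\,dz=-6\pi+\int_0^1\psi'(q)\,(Z^\downarrow(q)+3)\,dq.$$
Adding these and using $\int_0^1\psi'=\pi$, we obtain
$$\Delta_K(w)=\int_0^1\psi'(q)Z^\downarrow(q)\,dq-\mathbb E[\bar yZ].\tag{6}$$
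Since $\psi'$ is non-increasing, the rearrangement inequality gives (2). The set of couplings does not depend on $w$. Hence $\Delta_K$ is a maximum of affine functions with gradients $\mathbb E[(p-\bar y)x]$, each of norm at most $1$. ∎

For an empirical distribution, $Z^\downarrow$ is constant on each interval $(\frac{j-1}n,\frac jn)$. The weights $p_i$ in the algorithm are the averages of $\psi'$ on these intervals, so its update is a projected subgradient step.

### A.3 Proof of Theorem 2.4

**Lemma A.1.** *Let $K$ be admissible and contain $\theta^\gamma(w,z)$ for every $z$. For every $\theta^\star\in K$ and $\sigma>0$, there is $z$ with*
$$\theta^{\gamma-\sigma}(w,z)\le\theta^\star+\frac{\Delta_K(w)}{2\sigma}\mathbf 1.$$

*Proof.* Write $\theta^\star=(a^\star,b^\star)$ and $e=\Delta_K(w)/(2\sigma)$. The integrand of $\Delta_K(w)$ is non-negative, so $e\ge0$. Put
$$z_a=\inf\{z:a(z)>a^\star+e\}\in(-\infty,\infty],\qquad z_b=\sup\{z:b(z)>b^\star+e\}\in[-\infty,\infty).$$
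By (4), the integrand exceeds $e$ on $(z_a,z_b)$. If $z_b-z_a\ge2\sigma$, we would get $\Delta_K(w)>2\sigma e=\Delta_K(w)$, a contradiction.

We can therefore choose $z\in(z_b-\sigma,z_a+\sigma)$. Then
$$\theta^{\gamma-\sigma}(w,z)=(a(z-\sigma),\,b(z+\sigma))\le\theta^\star+e\mathbf 1.\qquad∎$$

Apply the lemma to $K^\star$ twice, with $\theta^\star$ minimizing $L_c$ and then $L_{1-c}$. Theorem 2.4 follows from (1) and (5). ∎

### A.4 Proof of Theorem 2.5

**Sampling.** Consider the functions
$$(x,y)\mapsto\mathbb 1_{y=y_0}\,\chi\big((w\cdot x-z)/s\big),$$
where $\chi(t)=\min(1,t_+)$, $y_0\in\mathcal Y$, $\|w\|_2\le1$ and $|z|\le2$. Larger $|z|$ gives no new functions. For each $y_0$, contraction bounds their Rademacher complexity by $3/(s\sqrt n)$.

By the standard uniform deviation bound [3], with probability at least $1-\delta$ all their empirical and true means differ by
$$O\Big(\frac1{s\sqrt n}+\sqrt{\frac{\log(4/\delta)}n}\Big).$$
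This is at most $s$ for the stated $n$. Placing a ramp between two indicators gives, for all $w\in W$, $z$ and $\kappa$,
$$\theta^\kappa(w,z)\le\hat\theta^{\kappa+s}(w,z)+s\mathbf 1,\qquad\hat\theta^\kappa(w,z)\le\theta^{\kappa+s}(w,z)+s\mathbf 1.\tag{7}$$
Assume (7) from now on. Let $\hat\Delta_K$ be the defect of the empirical distribution at budget $\gamma+s$. Lemmas 2.3 and A.1 apply to it, since its shifted scores also lie in $(-3,3)$.

**The correct guess.** Take minimizers of $L_c$ and $L_{1-c}$ in $K^\star$, round their coordinates up to the grid, and consider the run with this set $\Theta$. By the first inequality in (7), $h_{K_k}\ge h-s$. Hence $r_{K_k}\le r+s$ for every $k$.

Let $w^\star$ minimize $\Delta$ on $W$. The second inequality in (7) gives
$$r_{K_k}(\hat\theta^{\gamma+s}(w^\star,z))\le r(\theta^\gamma(w^\star,z))+\|\theta^{\gamma+2s}(w^\star,z)-\theta^\gamma(w^\star,z)\|_1+2s.$$
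The middle term has integral $2s$ over $\mathbb R$. Integrating over $[-3,3]$ yields
$$\hat\Delta_{K_k}(w^\star)\le\Delta^\star+14s\qquad\text{for every }k.\tag{8}$$

**Regret.** We use the argument of [21]. Let $g_k$ be the subgradient used at step $k$. Since $\|g_k\|_2\le1$ and projection is non-expansive,
$$\|w_{k+1}-w^\star\|_2^2\le\|w_k-w^\star\|_2^2-\frac2{\sqrt T}\,g_k\cdot(w_k-w^\star)+\frac1T.$$
Summing over $k$ and using convexity, we find
$$\frac1T\sum_{k=1}^T\big[\hat\Delta_{K_k}(w_k)-\hat\Delta_{K_k}(w^\star)\big]\le\frac1{\sqrt T}\le s.$$
By (8), some $k$ satisfies $\hat\Delta_{K_k}(w_k)\le\Delta^\star+15s$.

**Thresholds.** The set $K_k$ contains $\Theta$ and all empirical error pairs of $w_k$. Apply Lemma A.1 to each point of $\Theta$. By (5), the minimum in step 2 is at most
$$R_c^\star+\frac\epsilon2+\frac{\Delta^\star+15s}\sigma.$$
By (1) and (7), $R_c^{\gamma-\sigma}(\hat f)$ exceeds this minimum by at most $2s$. Since $15s/\sigma+2s\le\epsilon/2$, inequality (3) follows.

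There are $O(\epsilon^{-4})$ runs of $T$ steps. Each step needs a sort, a planar convex hull, $O(nd)$ further operations and one projection. Step 2 examines $O(n^2)$ threshold pairs per iterate. ∎

### A.5 Proof of Proposition 2.6

**(a)** Taking $t=0$ or $t=1$ gives $r(a,b)\le\min(a,b)$. Thus
$$\Delta(w)\le\int_{-\infty}^{z_0}a(z)\,dz+\int_{z_0}^\infty b(z)\,dz=\mathbb E\,(y(z_0-Z_w))_+,$$
which is the stated hinge loss.

**(b)** Let $\tilde\theta(z)$ be the unperturbed error pair of the halfspace $\{w\cdot\tilde x>z\}$ under the law of $(\tilde x,y)$. For $t=u(z)$, this halfspace minimizes $L_t$ among all sets under that law. Any pair $\theta^\gamma(w',z')$ is at least the unperturbed error pair of $\{w'\cdot\tilde x>z'\}$. Hence $L_t(\tilde\theta(z))\le h(t)$, and so $r(\tilde\theta(z))\le0$. It follows that
$$r(\theta^\gamma(w,z))\le\|\theta^\gamma(w,z)-\tilde\theta(z)\|_1\le P\big(\mathbb 1_{Z_w>z}\ne\mathbb 1_{w\cdot\tilde x>z}\big).$$
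Integrating in $z$ proves the bound. In the special case, $Z_w=w\cdot\tilde x$.

**(c)** Let $F$ be the distribution function of a coordinate of $\xi$. The error pairs of $w\ne0$ are
$$\big(\pi F(z-D(w)),\ (1-\pi)(1-F(z))\big),\quad z\in\mathbb R,\qquad\text{where }D(w)=\frac{w\cdot(\mu_1-\mu_{-1})-2\gamma}{\|S^\top w\|_2}.$$
The function $D$ attains a positive maximum at some $w^\star\in W$. Every error pair, including those of $w=0$, is at least some pair of $w^\star$. So $h(t)=\inf_zL_t(\theta^\gamma(w^\star,z))$.

The density $F'$ is log-concave and $D(w^\star)>0$, so $P(y=1\mid Z_{w^\star})=u(Z_{w^\star})$ for a non-decreasing $u$. Each threshold $z$ therefore attains $h(u(z))$, and $\Delta(w^\star)=0$.

**(d)** We take $w=w^\star$ and proceed in three steps.

*Step 1: each boundary is optimal by itself.* For a Borel set $A$, let $\theta(A)$ list the probabilities that $y=1$ and the $\gamma$-ball around $x$ leaves $A$, and that $y=-1$ and this ball meets $A$. Both entries are submodular in $A$, as one checks for each ball separately (see also [5]). The first decreases with $A$ and the second increases. Consequently,
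$$L_{1-c}(\theta(A\cap A'))+L_c(\theta(A\cup A'))\le L_{1-c}(\theta(A))+L_c(\theta(A')).$$
The left side is the risk of predicting $1$ on $A\cap A'$, predicting $-1$ outside $A\cup A'$, and rejecting elsewhere. The optimal risk over all classifiers is thus $\underline h(c)+\underline h(1-c)$, where $\underline h(t)=\inf_AL_t(\theta(A))$.

We always have $\underline h(t)\le h(t)\le\inf_zL_t(a(z),b(z))$. Well-specification forces equality for every $t$, and gives $R_c^\star=h(c)+h(1-c)$. In particular, $r$ vanishes at both thresholds of any optimal rule along $w^\star$. This proves the claim when there are no jumps.

*Step 2: a bound for each threshold.* Fix $z$. Let $h^-(t)$ and $h^+(t)$ be the infima of $L_t(a(z'),b(z'))$ over $z'\le z$ and over $z'\ge z$. They are continuous and non-negative, their minimum is $h$, and $h^-(0)=h^+(1)=0$.

Let $t_z$ be the least $t$ with $h^-(t)\ge h^+(t)$. Both functions equal $h$ at $t_z$. As $z$ grows, $h^-$ decreases and $h^+$ increases, so $t_z$ is non-decreasing in $z$.

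For $z_1\le z\le z_2$, the set $A=\{z_1<w^\star\cdot x\le z\}\cup\{w^\star\cdot x>z_2\}$ satisfies
$$\theta(A)\le\big(a(z_1)+a(z_2)-a(z-2\gamma),\ \ b(z_1)+b(z_2)-b(z+2\gamma)\big).$$
Apply $L_{t_z}$, use $L_{t_z}(\theta(A))\ge h(t_z)$, and optimize over $z_1$ and $z_2$. This gives $L_{t_z}(a(z-2\gamma),b(z+2\gamma))\le h(t_z)$. Therefore
$$r(a(z),b(z))\le(1-t_z)[a(z)-a(z-2\gamma)]+t_z[b(z)-b(z+2\gamma)].\tag{9}$$

*Step 3: integration.* Since $h^+(t_z)=h(t_z)$, the concave function $h$ has a supporting line at $t_z$ whose value at $0$ is at least $a(z)$. The value at $0$ of a supporting line is non-decreasing in its contact point. Thus $a(z)\le h(t)-th'(t)$ whenever $t>t_z$ and $h'(t)$ exists.

Writing $1-t_z=\int_0^1\mathbb 1_{t_z<t}\,dt$, we bound the integral of the first term in (9) by
$$2\gamma\int_0^1\sup_{z:\,t_z<t}a(z)\,dt\le2\gamma\int_0^1\big(h(t)-th'(t)\big)\,dt=4\gamma\int_0^1h.$$
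The second term has the same bound, using $b(z)\le h(t)+(1-t)h'(t)$ for $t<t_z$.

Concavity gives $\int_0^1h\le h(\frac12)$ and $h(c)+h(1-c)\ge4c\,h(\frac12)$. Hence
$$\Delta(w^\star)\le8\gamma\,h(\tfrac12)\le2\gamma R_c^\star/c.\qquad∎$$

### A.6 Proof of Corollary 2.7

The two inequalities follow from (3) and Proposition 2.6(d). For the convergence, put
$$\omega(\sigma)=\sup_{\|w\|_*=1,\ z\in\mathbb R}P(|w\cdot x-z|\le\sigma).$$
If hyperplanes have probability zero, compactness gives $\omega(\sigma)\to0$ as $\sigma\to0$. By the equality case of (1), every $f\in\mathcal H$ satisfies
$$R_c^\star\le R_c^\gamma(f)\le R_c^{\gamma-\sigma}(f)+2\omega(\sigma).$$
Applying this to $\hat f$ completes the proof. ∎

### A.7 Proof of Theorem 2.9

We build two densities that imitate a Gaussian, have a gap at the origin, and put different masses on the two sides of the gap. Within each side, an adversary can make them identical.

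**Step 1: the densities.** Let $\varphi$ be the standard Gaussian density. Put
$$\alpha=\frac1{300(m+1)^4},\qquad M=\int_{-\alpha}^\alpha\varphi\in[0.79\alpha,\,0.8\alpha],\qquad I=\{z:\alpha<|z|\le1\},$$
$$B=\frac M\alpha\big(0.55\cdot\mathbb 1_{(\alpha,2\alpha]}+0.45\cdot\mathbb 1_{[-2\alpha,-\alpha)}\big).$$
For a polynomial $q$ of degree at most $m$, define $\Lambda(q)=\int_{-\alpha}^\alpha q\varphi-\int qB$. Sup norms below are on $[-1,1]$. Both measures in $\Lambda$ have mass $M$, so Markov's inequality $\|q'\|_\infty\le m^2\|q\|_\infty$ gives
$$|\Lambda(q)|\le3\alpha Mm^2\|q\|_\infty.$$
Expansion in Legendre polynomials gives $\|q\|_\infty^2\le\frac{(m+1)^2}2\int_{-1}^1q^2$. Since $\alpha(m+1)^2\le\frac12$, this implies $\|q\|_\infty^2\le(m+1)^2\int_Iq^2$.

Let $q_0$ be the polynomial of degree at most $m$ with $\int_Iq_0q=\Lambda(q)$ for all such $q$. Taking $q=q_0$ shows that
$$\|q_0\|_\infty\le3\alpha M(m+1)^4=M/100.$$
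Define
$$A_+=\varphi\,\mathbb 1_{|z|>\alpha}+B+q_0\mathbb 1_I,\qquad A_-(z)=A_+(-z).$$
Both functions are at least $0.24$ on $I$. They are probability densities whose moments up to order $m$ agree with those of $\varphi$. Also $\int(A_\pm-\varphi)^2/\varphi\le5\alpha\le1$, and $A_\pm$ gives mass $\frac12\pm\beta$ to $(0,\infty)$, where $\beta\ge0.04M\ge0.03\alpha$.

**Step 2: coupling within each side.** For $\alpha\le z<\sqrt d$, put $S_\pm(z)=\int_z^{\sqrt d}A_\pm$. These functions agree for $z\ge1$. On $[\alpha,1]$ they lie in $[0.15,0.51]$ and differ by at most $0.12M\le0.096\alpha$. Moreover, $S_\pm(\alpha)\ge0.49$.

The normalized survival functions $\bar S_\pm=S_\pm/S_\pm(\alpha)$ therefore satisfy
$$|\log(\bar S_+/\bar S_-)|\le0.64\alpha+0.2\alpha=0.84\alpha.$$
The hazard rates $A_\pm/S_\pm$ are at least $0.47$ on $(\alpha,1]$, and at least $1$ beyond $1$. Hence
$$\bar S_\pm(z+2\alpha)\le e^{-0.94\alpha}\,\bar S_\pm(z)\le\bar S_\mp(z).$$
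The quantile functions of $A_+$ and $A_-$, conditioned on $(0,\sqrt d\,]$, thus differ by at most $2\alpha$. By reflection, the same holds on $[-\sqrt d,0)$.

**Step 3: the distributions.** Put $\gamma_0=\alpha/(24\sqrt d)$ and $\gamma=\gamma_0/\sqrt{\varrho(2-\varrho)}$. Then
$$\gamma_0\le\gamma\le\alpha/24,\qquad(\gamma-\sigma)^2+\gamma_0^2=\gamma^2,\qquad\gamma_0^2\le2\gamma\sigma.$$
For a unit vector $v\in\mathbb R^d$, define $P_v$ as a mixture. With probability $1-\lambda$, return the atom $x=(1,0,\dots,0)$, $y=1$. With probability $\lambda$, draw from the following *core* distribution.

- Take $y=1$ with probability $1-c$.
- Draw $\zeta$ from $A_y$, conditioned on $|\zeta|\le\sqrt d$.
- Independently, draw a standard Gaussian $G$ in $v^\perp$, conditioned on $\|G\|_2\le2\sqrt d$.
- Put $\xi=\zeta v+G$ and $x=\big((\gamma-\sigma)y,\ \xi/(24\sqrt d)\big)$.

All points lie in the unit ball. Let $w^\star=(\gamma-\sigma,\gamma_0v)/\gamma$, which is a unit vector. On the core,
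$$Z_{w^\star}=\frac{\gamma_0^2}\gamma\Big(\frac\zeta\alpha-y\Big).$$
Divide the data into three groups: the core with $\zeta<0$, the core with $\zeta>0$, and the atom. Since $|\zeta|>\alpha$, their shifted scores lie in $(-\frac14,0)$, $(0,\frac14)$ and $(\frac14,1)$ respectively.

Define an attack $\tilde x$ as follows. Move the atom by $-\gamma w^\star$. On the core, set the first coordinate to zero, and move $\zeta$ to the midpoint of its pair in the quantile coupling of Step 2. This changes $\zeta$ by at most $\alpha$, so $\|\tilde x-x\|_2\le\gamma$.

Within each group, $\tilde x$ is independent of $y$. The three label probabilities increase in the order of the groups, as do the values of $w^\star\cdot\tilde x$. Proposition 2.6(b) gives
$$\Delta^\star\le2\lambda\gamma_0^2/\gamma\le4\lambda\sigma,$$
which proves (i).

At any cost, the robust risk of any classifier is at least the Bayes risk of $(\tilde x,y)$. Chow's rule attains the latter with one action per group, ordered monotonically. A rule along $w^\star$ with thresholds in $\{-1,0,\frac14,1\}$ has exactly that robust risk. So $P_v$ is well specified.

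Truncating $\zeta$ only increases $\beta$. Rejecting the first group and predicting $1$ on the others therefore shows that
$$R_c^\star\le\lambda c\,\big(1-2\beta(1-c)\big)\le\lambda c\,\big(1-10^{-4}(m+1)^{-4}\big).\tag{10}$$

**Step 4: the queries.** Put $\tau=d^{-m/8}$. Let $D_v$ be the law of $(\xi,y)$ on the core without the two truncations. The truncations change the expectation of a query by at most $6e^{-d/2}$, which is at most $\tau/2$ for large $d$ because $m\le d^{1/4}$. Let $D_0$ be the law in which $\xi$ is standard Gaussian and independent of $y$, with the same label probabilities.

The function
$$F_v=\frac{dD_v}{dD_0}-1=\frac{A_y(v\cdot\xi)}{\varphi(v\cdot\xi)}-1$$
has norm at most $1$ in $L^2(D_0)$. For each label, it has no Hermite components of degree at most $m$. The orthonormal Hermite polynomials satisfy $\mathbb E[H_j(v\cdot\xi)H_k(v'\cdot\xi)]=\mathbb 1_{j=k}(v\cdot v')^j$, so
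$$|\langle F_v,F_{v'}\rangle|\le|v\cdot v'|^{m+1}.$$

Two independent uniform unit vectors satisfy $|v\cdot v'|>d^{-1/4}$ with probability at most $2e^{-\sqrt d/2}$. By a union bound, there are $N=\lfloor e^{\sqrt d/4}\rfloor$ unit vectors with all pairwise inner products at most $d^{-1/4}$ in absolute value. These vectors index our family.

Fix a function $q(\xi,y)\in[-1,1]$, and suppose that $k$ of the vectors satisfy $\langle q,F_v\rangle>\tau/2$. Summing over them and applying Cauchy–Schwarz gives, for large $d$,
$$k^2\tau^2/4\le k+k^2d^{-(m+1)/4}\le k+k^2\tau^2/8.$$
Thus $k\le8/\tau^2$. Applying the same bound to $-q$, we see that the core expectation of $q$ is within $\tau$ of $\mathbb E_{D_0}[q]$ for all but $16/\tau^2$ vectors.

Let the oracle answer as though the core had law $D_0$, whenever that answer is valid. Fix the algorithm's random choices, and follow its run when all answers are of this form. This fixes its queries and its output $f$. Add one more query,
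$$q_f(\xi,y)=\ell_c\big(f(0,\xi/(24\sqrt d)),\,y\big).$$
For large $d$, at most $16(e^{\sqrt d/5}+1)/\tau^2\le N/3$ vectors are exceptional for any of these queries. For every other vector, the algorithm outputs $f$.

Under $D_0$, every action has expected loss at least $c$. An adversary with budget $\gamma-\sigma$ can erase the first coordinate on the core. Hence, for every non-exceptional vector,
$$R_c^{\gamma-\sigma}(f)\ge\lambda(c-\tau).$$
Since $(m+1)^4\le16^m$, we can choose $d_0$ so that $\tau\le\frac c2\,10^{-4}(m+1)^{-4}$ for all $m\ge1$. Comparing with (10) gives the excess risk in (ii). Averaging over the algorithm's random choices yields one vector for which this happens with probability at least $\frac23$. ∎
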